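# On the absence of spurious local minima in learning monotone triangular transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component of a monotone triangular transport map can be represented by rectifying an unconstrained function, that is, by passing its last partial derivative through a positive function $g$ and integrating. Baptista, Marzouk and Zahm proved that the resulting non-convex likelihood objective has no spurious local minima in a Gaussian Sobolev space. We give a short, elementary proof. It rests on the fact that a quasi-arithmetic mean of two numbers lies between them, which allows one use of dominated convergence to replace the operator estimates of the original argument. The proof needs only that $g$ be a monotone bijection, so three hypotheses of the original theorem disappear. We also give a short proof that, for targets comparable to a Gaussian, the unique minimizer yields the Knothe–Rosenblatt rearrangement.

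**Keywords:** Knothe–Rosenblatt rearrangement, monotone functions, hidden convexity, quasi-arithmetic means.

**MSC:** 49Q22, 62G07, 90C26.

## 1. Introduction

A probability density $\pi$ on $\mathbb R^d$ can be described by a map that transports it to the standard normal density $\eta$. Triangular maps are convenient for this purpose because they are cheap to invert and give access to conditional distributions; see [2, 12]. The $k$th component of such a map depends on $x_1,\dots,x_k$ and must increase in $x_k$. A common way to impose this constraint is to write the component as

$$\mathcal R(f)(x_{\le k})=f(x_{<k},0)+\int_0^{x_k} g\big(\partial_k f(x_{<k},r)\big)\,\mathrm dr, \tag{1}$$

where $g>0$ is fixed and $f$ is free. The negative log-likelihood is convex in $\mathcal R(f)$, but in general it is not convex in $f$.

Baptista, Marzouk and Zahm [3, Theorem 7] showed that a local minimizer $f^*$ in a suitable Sobolev space is nevertheless the unique global minimizer. They take $g\colon\mathbb R\to(0,\infty)$ to be an increasing bijection and assume that

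- **(a)** $g^{-1}$ is Lipschitz on $[c,\infty)$ for every $c>0$;
- **(b)** $(g^{-1})^2$ is convex;
- **(c)** $\operatorname{ess\,inf}\partial_k f^*>-\infty$.

Their proof follows the segment from $\mathcal R(f^*)$ to a competitor $\mathcal R(f)$. One proposition uses (b) to keep this segment in the range of $\mathcal R$. A second gives a Lipschitz estimate for $\mathcal R^{-1}$, and applying it requires (a) and (c). Both depend on a trace theorem and on a weighted Hardy inequality derived from Muckenhoupt's criterion [13]. A third proposition, for Lipschitz $g$, places the segment in the Sobolev space. Recent work continues to refer to [3] for this guarantee [9], and we know of no other proof. A convex range and a Lipschitz inverse are also the standing assumptions in the theory of hidden convexity [10].

We keep the segment of [3] and dispense with all estimates on $\mathcal R$ and $\mathcal R^{-1}$. It is classical that local minimality propagates along continuous arcs on which the objective is convex; see, e.g., [1]. Only the continuity of the pulled-back segment at one endpoint is therefore at stake. Along this arc, the derivative in $x_k$ is a quasi-arithmetic mean [11, Chapter III] of $\partial_kf^*$ and $\partial_kf$. It is thus trapped between two square-integrable functions, and dominated convergence applies. We need neither the trace theorem nor any of (a)–(c), and the one integral inequality that remains has a two-line proof. In particular, the result now covers $g=\exp$, which (b) excludes.

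Section 2 fixes notation. Sections 3.1 and 3.2 contain the whole proof of the main theorem, and Section 3.3 deduces the recovery of the Knothe–Rosenblatt (KR) rearrangement [3, Corollary 9]. The appendix proves an estimate needed for that corollary. For completeness, it also proves the smoothness of the objective [3, Theorem 4]. No result of [3] is used.

## 2. Triangular transport and the rectified objective

The likelihood splits into one term per map component, so we fix $k\le d$. We write points of $\mathbb R^k$ as $(y,x)$, with $y=x_{<k}$ and $x=x_k$, and put $\partial=\partial/\partial x$. From now on $\pi$ and $\eta$ denote the marginal densities on $\mathbb R^k$, as well as the corresponding measures. Let $\|\cdot\|$ be the norm of $L^2_\eta$, and let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function.

The function space of [3] is

$$V=\{f\in L^2_\eta:\ \partial f\in L^2_\eta\},\qquad \|f\|_V^2=\|f\|^2+\|\partial f\|^2 .$$

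As usual, we represent each $f\in V$ by a function that is locally absolutely continuous in $x$ for almost every $y$. With the notation

$$Hw(y,x)=\int_0^x w(y,r)\,\mathrm dr,$$

definition (1) reads $\mathcal R(f)=f(\cdot,0)+H\big(g(\partial f)\big)$. The objective is

$$\mathcal L(f)=\int \ell_f\,\mathrm d\pi,\qquad \ell_f=\tfrac12\mathcal R(f)^2-\log g(\partial f).$$

*Throughout, $g\colon\mathbb R\to(0,\infty)$ is a monotone bijection.* Hence $g$ and $g^{-1}$ are continuous.

Since we impose no growth conditions, we allow $\mathcal R(f)$ to take infinite values. We set $\mathcal L(f)=+\infty$ when the positive part of $\ell_f$ is not $\pi$-integrable. If $\mathcal R(f)(y,\cdot)$ is finite almost everywhere, then by monotonicity it is finite everywhere, and so it is locally absolutely continuous. A *local minimizer* is an $f^*\in V$ such that $\mathcal L(f^*)$ is finite and $\mathcal L(f^*)\le\mathcal L(f)$ for all $f$ in some ball of $V$ centered at $f^*$.

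## 3. Minimizing over rectified functions

### 3.1. Segments between rectified functions

We first bound the operator $H$. The computation is the familiar elementary proof of Chernoff's variance inequality; see [6, 7, 8].

**Lemma 1.** *If $w\in L^2_\eta$, then $Hw\in V$ and $\|Hw\|_V\le\sqrt2\,\|w\|$.*

*Proof.* Fix $y$ and omit it from the notation. Cauchy–Schwarz, Tonelli and the identity $\int_r^\infty x\varphi(x)\,\mathrm dx=\varphi(r)$ give

$$\int_0^\infty Hw(x)^2\varphi(x)\,\mathrm dx\le\int_0^\infty x\varphi(x)\int_0^x w(r)^2\,\mathrm dr\,\mathrm dx=\int_0^\infty w(r)^2\varphi(r)\,\mathrm dr .$$

The negative half-line is symmetric. Integration in $y$ gives $\|Hw\|\le\|w\|$, and $\partial Hw=w$. $\square$

The next proposition is the key step.

**Proposition 2.** *For any $f_0,f_1\in V$ there are functions $f_t\in V$, $0<t<1$, such that $f_t\to f_0$ in $V$ as $t\downarrow0$, and*

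$$g(\partial f_t)=(1-t)\,g(\partial f_0)+t\,g(\partial f_1),\qquad \mathcal R(f_t)=(1-t)\,\mathcal R(f_0)+t\,\mathcal R(f_1). \tag{2}$$

*Proof.* Write $u=\partial f_0$ and $v=\partial f_1$, and set

$$w_t=g^{-1}\big((1-t)g(u)+t\,g(v)\big)-\big((1-t)u+tv\big),\qquad f_t=(1-t)f_0+tf_1+Hw_t .$$

Because $g$ is monotone, both means in the definition of $w_t$ lie between $u$ and $v$. Thus $|w_t|\le|u-v|\in L^2_\eta$. Also $w_t\to0$ pointwise as $t\downarrow0$. By Lemma 1 and dominated convergence, $f_t\in V$ and

$$\|f_t-f_0\|_V\le t\,\|f_1-f_0\|_V+\sqrt2\,\|w_t\|\longrightarrow0 .$$

The first identity in (2) holds by construction. Integrating it from $0$ to $x$ gives the second, because $Hw_t$ vanishes at $x=0$. $\square$

### 3.2. From local to global minima

**Theorem 3.** *Let $\pi$ be any probability density, and let $f^*\in V$ be a local minimizer of $\mathcal L$. Then*

$$\mathcal L(f)\ \ge\ \mathcal L(f^*)+\frac12\int\big(\mathcal R(f)-\mathcal R(f^*)\big)^2\,\mathrm d\pi\qquad\text{for all }f\in V. \tag{3}$$

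*In particular, $f^*$ is a global minimizer. If $\pi>0$ almost everywhere, then $\mathcal L(f^*)<\mathcal L(f)$ for all $f\in V\setminus\{f^*\}$.*

*Proof.* We may assume $\mathcal L(f)<\infty$, so that $s=\mathcal R(f)$ and $s^*=\mathcal R(f^*)$ are finite $\pi$-a.e. Apply Proposition 2 with $f_0=f^*$ and $f_1=f$. Using (2), expanding the square and using the concavity of the logarithm, we obtain

$$\ell_{f_t}+\frac{t(1-t)}2\,(s-s^*)^2\le(1-t)\,\ell_{f^*}+t\,\ell_f\qquad\pi\text{-a.e.}$$

The right side has integrable positive part, and $\mathcal L(f_t)\ge\mathcal L(f^*)>-\infty$ for small $t$. For such $t$ we may therefore integrate, which gives

$$\mathcal L(f^*)+\frac{t(1-t)}2\int(s-s^*)^2\,\mathrm d\pi\le(1-t)\,\mathcal L(f^*)+t\,\mathcal L(f).$$

Subtract $(1-t)\mathcal L(f^*)$, divide by $t$ and let $t\downarrow0$. This proves (3).

If $\pi>0$ a.e. and $\mathcal L(f)=\mathcal L(f^*)$, then (3) gives $s(y,\cdot)=s^*(y,\cdot)$ for almost every $y$. Comparing values at $x=0$ and derivatives, we find $f(\cdot,0)=f^*(\cdot,0)$ and $g(\partial f)=g(\partial f^*)$. Hence $f=f^*$. $\square$

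**Remark 1 (Comparison with the original statement).** Theorem 7 of [3] asserts the strict inequality without mentioning the finiteness of $\mathcal L(f^*)$ or the positivity of $\pi$. Both are implicit in its appeal to strict convexity, and uniqueness can fail without positivity (see Remark 3).

Theorem 3 loses nothing by making them explicit, since for every $\pi$ it identifies all ties: $\mathcal L(f)=\mathcal L(f^*)$ if and only if $\mathcal R(f)=\mathcal R(f^*)$ $\pi$-a.e. One direction is (3). The other holds because the derivatives of two absolutely continuous functions agree almost everywhere on the set where the functions agree.

**Remark 2.** It matters that Proposition 2 treats one segment at a time, because $\mathcal R^{-1}$ itself is discontinuous. For $k=1$ and increasing $g$, let $h_n=H(-n\mathbf 1_{[0,1/n]})$. Then $\mathcal R(h_n)\to\mathcal R(0)$ in $V$ by Lemma 1, whereas $\|h_n\|_V\to\infty$. Assumption (c) serves in [3] to avoid this behavior.

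### 3.3. Identification of the KR rearrangement

Suppose that the conditional density $p=\pi(x\mid y)$ is positive for $\pi$-almost every $y$. The $k$th component of the KR rearrangement [5] is

$$S(y,x)=\Phi^{-1}\Big(\int_{-\infty}^x\pi(r\mid y)\,\mathrm dr\Big).$$

It is locally absolutely continuous in $x$ and satisfies $\varphi(S)\,\partial S=p$.

If $S=\mathcal R(f_{\rm KR})$ for some $f_{\rm KR}\in V$ with $\mathcal L(f_{\rm KR})$ finite, then $f_{\rm KR}$ is a global minimizer, by the usual proof of Gibbs' inequality. Indeed, let $\mathcal L(f)<\infty$, and put $s=\mathcal R(f)$ and $q=\varphi(s)\,\partial s$. Since $q=\partial\,\Phi(s)$, we have $\int q\,\mathrm dx\le1$ for $\pi$-almost every $y$. Therefore

$$\mathcal L(f)-\mathcal L(f_{\rm KR})=\int\log\frac pq\,\mathrm d\pi\ \ge\ \int\Big(1-\frac qp\Big)\mathrm d\pi\ \ge\ 0. \tag{4}$$

To construct $f_{\rm KR}$ we use the following explicit form of [3, Proposition 8]. Its lower bound on $\partial S$ is a special case of a one-dimensional theorem of Bobkov [4]; see also [14, Theorem 1.1]. If hypothesis (5) holds on $\mathbb R^d$, then it passes to the marginals on $\mathbb R^k$ by integration.

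**Proposition 4.** *Suppose that, for some constants $0<c\le C<\infty$,*

$$c\,\eta\le\pi\le C\,\eta. \tag{5}$$

*Then $c/C\le\partial S\le C/c$ almost everywhere, and $S\in V$.*

*Proof.* A direct argument is given in Appendix A.1. $\square$

**Corollary 5.** *Under (5), there is exactly one $f_{\rm KR}\in V$ with $\mathcal R(f_{\rm KR})=S$, and $\partial f_{\rm KR}$ is essentially bounded. This function is the unique global minimizer of $\mathcal L$, and there is no other local minimizer.*

*Proof.* By Proposition 4, $\partial S$ takes its values in a compact subinterval of $(0,\infty)$, so $g^{-1}(\partial S)$ and $\log\partial S$ are bounded. Lemma 1 shows that

$$f_{\rm KR}=S+H\big(g^{-1}(\partial S)-\partial S\big)$$

belongs to $V$. It satisfies $f_{\rm KR}(\cdot,0)=S(\cdot,0)$ and $\partial f_{\rm KR}=g^{-1}(\partial S)$, so $\mathcal R(f_{\rm KR})=S$. Conversely, any preimage of $S$ satisfies these two identities and is determined by them.

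The value $\mathcal L(f_{\rm KR})=\frac12-\int\log\partial S\,\mathrm d\pi$ is finite. Hence $f_{\rm KR}$ is a global minimizer by (4), and Theorem 3 excludes every other local minimizer. $\square$

**Remark 3.** Inequality (4) also supplies two examples.

1. *Uniqueness can fail when $\pi$ vanishes.* Let $k=2$ and $\pi(y,x)=\mathbf 1_{[0,1]}(y)\,\varphi(x)$. Then $g^{-1}(1)\,x$ and $g^{-1}(1)\,x+\mathbf 1_{\{y<0\}}$ are distinct global minimizers, and both satisfy (c).
2. *Minimizers need not satisfy (c).* Let $k=1$, $S=\operatorname{arsinh}$ and $\pi=\varphi(S)S'$. Suppose that $g(\xi)=e^\xi$ for $\xi\le0$, as is the case for the shifted exponential linear unit. Then $f_{\rm KR}=H\big(-\frac12\log(1+x^2)\big)$ lies in $V$ and has the finite objective value $\frac12+\int\log(\cosh z)\,\varphi(z)\,\mathrm dz$. It is thus a global minimizer whose derivative is unbounded below.

## 4. Conclusions

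The absence of spurious local minima follows from the convexity of the unrectified objective and the monotonicity of the bijection $g$. The geometry of $V$ enters only through the boundedness of $H$. We close with two comments on scope.

**Existence of minimizers.** Theorem 3 does not assert that a minimizer exists. Corollary 5 provides one under (5), and the second example of Remark 3 shows that (5) is not necessary.

**Finite-dimensional parameterizations.** The arc of Proposition 2 generally leaves any given finite-dimensional subspace of $V$. Like the theorem of [3], Theorem 3 therefore makes no claim about local minima over a truncated basis.

## Appendix A. Remaining proofs

### A.1. Proof of Proposition 4

Fix $y$ and omit it from the notation. By (5), there are $0<a\le b$, depending on $y$, with $b/a=C/c$ and $a\varphi\le p\le b\varphi$. Integration over $(-\infty,x)$ and over $(x,\infty)$ shows that both $\Phi(S)/\Phi(x)$ and $\Phi(-S)/\Phi(-x)$ lie in $[a,b]$.

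The function

$$m(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zr-r^2/2}\,\mathrm dr$$

is increasing, and

$$\frac{\varphi(S)}{\varphi(x)}=\frac{\Phi(S)}{\Phi(x)}\cdot\frac{m(x)}{m(S)}=\frac{\Phi(-S)}{\Phi(-x)}\cdot\frac{m(-x)}{m(-S)} .$$

One of the two ratios involving $m$ is at most $1$, and the other is at least $1$. Hence $\varphi(S)/\varphi(x)\in[a,b]$, and so $\partial S=p/\varphi(S)\in[a/b,\,b/a]=[c/C,\,C/c]$.

Finally, $S$ is standard normal under $\pi$. Thus $\|S\|^2\le c^{-1}\int S^2\,\mathrm d\pi=c^{-1}$, and $S\in V$. $\square$

### A.2. Smoothness of the objective

Lemma 1 also yields [3, Theorem 4], which was not needed above. We state explicitly that $g$ is differentiable, as the formula for the derivative presupposes.

**Proposition 6.** *Let $\pi\le C\eta$, and let $g$ be differentiable with $g$ and $\log g$ both $M$-Lipschitz. Then $\mathcal L$ is finite and Fréchet differentiable, hence continuous, on $V$. Its derivative is*

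$$D\mathcal L(f)\,\varepsilon=\int\Big[\mathcal R(f)\Big(\varepsilon(\cdot,0)+H\big(g'(\partial f)\,\partial\varepsilon\big)\Big)-(\log g)'(\partial f)\,\partial\varepsilon\Big]\mathrm d\pi. \tag{6}$$

*Here $g>0$ need not be monotone or bijective.*

*Proof.* Since $f(\cdot,0)=f-H\partial f$, we have $s:=\mathcal R(f)=f+H\big(g(\partial f)-\partial f\big)$. Lemma 1 gives $s\in V$, and $\log g(\partial f)\in L^2_\eta$, so $\mathcal L(f)$ is finite. The same identities and Lemma 1 show that (6) is a bounded linear form in $\varepsilon$, and that $\delta=\mathcal R(f+\varepsilon)-s$ satisfies $\|\delta\|=O(\|\varepsilon\|_V)$.

Put $u=\partial f$ and $e=\partial\varepsilon$. For $\psi\in\{g,\log g\}$, write

$$\psi(u+e)-\psi(u)-\psi'(u)\,e=\rho_\psi\,e,$$

with $\rho_\psi=0$ where $e=0$. Then $|\rho_\psi|\le2M$. The difference between $\mathcal L(f+\varepsilon)-\mathcal L(f)$ and the right side of (6) is

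$$\frac12\int\delta^2\,\mathrm d\pi+\int s\,H(\rho_g\,e)\,\mathrm d\pi-\int\rho_{\log g}\,e\,\mathrm d\pi .$$

The first term is $O(\|\varepsilon\|_V^2)$. By Lemma 1 and the Riesz representation theorem, each of the other two has the form $\int\beta\rho_\psi e\,\mathrm d\eta$, with $\beta\in L^2_\eta$ independent of $\varepsilon$. Each is therefore at most $\|\beta\rho_\psi\|\,\|\varepsilon\|_V$ in absolute value.

Every sequence $\varepsilon\to0$ in $V$ has a subsequence along which $e\to0$ almost everywhere, and hence $\rho_\psi\to0$ almost everywhere. Dominated convergence thus gives $\|\beta\rho_\psi\|\to0$, so the remainder is $o(\|\varepsilon\|_V)$. $\square$
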